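# Neural Collapse Under MSE Loss: Attraction to and Dynamics off the Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Papyan, and Donoho derived Neural Collapse (NC) under mean squared error (MSE) loss for a flow whose classifier is held at its least-squares optimum, the *central path*. Their features have zero global mean and are continually whitened, their classes are balanced, and they use no weight decay. We instead train the classifier, bias, and features jointly, with arbitrary class sizes and any ratio of learning rates. We prove three results. (I) Every trajectory approaches the central path. (II) From almost every initialization the rescaled features and classifier converge, at explicit rates, to an explicit geometry, which is NC for balanced classes. This holds for the renormalized flow with any weight decay. It also holds for *ordinary gradient flow*, with no renormalization, centering, or feature penalty, whenever the classifier has positive weight decay. (III) Projecting the gradient and whitening after each step give different flows. The features grow like $t^{1/4}$ under the first and like $t^{1/2}$ under the second, and the second produces a Simplex ETF for all class sizes.

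## 1 Introduction

An explanation of Neural Collapse should say why training reaches the collapsed configuration. We study this question in the unconstrained features model (Mixon et al., 2020), where last-layer features are free variables.

There are $n$ examples in $C\ge2$ classes, of sizes $n_c\geq 1$ and proportions $\pi_c=n_c/n$. The classes are *balanced* if every $n_c=N$. The features and one-hot labels are the columns of $H\in\mathbb R^{P\times n}$ and $Y\in\mathbb R^{C\times n}$, and $\bar Y=Y-\pi\mathbf 1_n^\top$. The classifier is $W\in\mathbb R^{C\times P}$ and the bias is $b\in\mathbb R^C$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|$ for the operator norm, and $\sigma_j$ for the $j$-th largest singular value.

### 1.1 Neural Collapse

Let $M=[\mu_1,\dots,\mu_C]$ hold the class-means, so that $H=MY+Z$ with $ZY^\top=0$. The global mean is $\mu_G=M\pi$. Put
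$$\Phi=I-\tfrac1C\mathbf 1_C\mathbf 1_C^\top,\qquad \bar M=M\Phi,\qquad \Sigma_W=\tfrac1nZZ^\top,\qquad \Sigma_B=\tfrac1C\bar M\bar M^\top .$$
NC (Papyan et al., 2020) consists of four limits.

**(NC1) Variability collapse:** $\Sigma_B^\dagger\Sigma_W\to0$.

**(NC2) Simplex equiangular tight frame (ETF):** $\bar M^\top\bar M/|\bar M|^2\to\Phi/(C-1)$.

**(NC3) Self-duality:** $W^\top\Phi/|W^\top\Phi|-\bar M/|\bar M|\to0$.

**(NC4) Nearest class center:** the rules $\arg\max_c(Wh+b)_c$ and $\arg\min_c|h-\mu_c|$ agree in the limit.

The factor $\Phi$ in (NC3) subtracts the average row of $W$, which changes no decision. Corollary 1 says when it can be omitted.

### 1.2 MSE loss and the central path

The loss is
$$\mathcal L(W,b,H)=\frac1{2n}|WH+b\mathbf 1_n^\top-Y|^2+\frac\lambda2|W|^2+\frac{\lambda_b}2|b|^2,\qquad\lambda,\lambda_b\ge0 .$$
The features carry no penalty. With $\lambda_b=\lambda$ this is the loss of Han, Papyan, and Donoho (2022), henceforth HPD. They split it as
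$$\mathcal L=\mathcal L_{\rm LS}+\mathcal L_{\rm LS}^\perp,\qquad \mathcal L_{\rm LS}(H)=\min_{W,b}\mathcal L(W,b,H),$$
and call the set $\{\mathcal L^\perp_{\rm LS}=0\}$ the central path. Their main result, Theorem 3, derives NC for balanced classes and $\lambda=0$ under three assumptions:

- **(A1)** the dynamics stay on the central path;
- **(A2)** the global mean is zero;
- **(A3)** the features are continually renormalized to $\Sigma_W=I$.

They support (A1) by experiment.

### 1.3 Contributions

- We reduce ordinary gradient flow and two renormalized flows to one *normal form*. (Section 2)
- We prove that the *central path attracts every trajectory*, so (A1) becomes a conclusion. (Section 3.1)
- We show that trajectories ending at a *saddle at infinity* have measure zero, and we give explicit initializations that avoid such saddles. (Section 3.2)
- We derive the *growth law and limiting geometry* of all other trajectories, for arbitrary class sizes. For balanced classes and $\lambda>0$ this gives NC with none of (A1)–(A3). (Section 3.3)

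## 2 Three flows and their normal form

In every flow the last layer is trained at a fixed relative rate $\kappa>0$:
$$\frac{dW}{dt}=-\kappa\nabla_W\mathcal L,\qquad \frac{db}{dt}=-\kappa\nabla_b\mathcal L .$$
The flows differ in how they use
$$\nabla_H\mathcal L=\tfrac1nW^\top(WMY+b\mathbf 1_n^\top-Y)+\tfrac1nW^\top WZ. \tag{1}$$

**(GF) Ordinary gradient flow.** Here $dH/dt=-\nabla_H\mathcal L$.

**(PF) Projected flow.** The gradient is projected orthogonally onto the tangent space of $\{\Sigma_W=I\}$. The normal space consists of the products of a symmetric matrix with $Z$. The projection therefore deletes exactly the last term of (1):
$$dH/dt=-\tfrac1nW^\top(WMY+b\mathbf 1_n^\top-Y).$$

**(WF) Whitening flow.** From features with $\Sigma_W=I$ and $\mu_G=0$, take a gradient step of size $\eta$, center and whiten, and let $\eta\to0$. With $J=I-\frac\eta nW^\top W$, the step gives $JH+\frac\eta nW^\top(Y-b\mathbf 1_n^\top)$, whose within-class covariance is $J^2$. Centering and whitening give $H+\frac\eta nJ^{-1}W^\top\bar Y$. Hence
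$$dH/dt=\tfrac1nW^\top\bar Y .$$

In (PF) and (WF) the matrix $Z$ is constant. For these flows we assume $P\le n-C$, so that whitened features exist.

The two flows differ even in the setting of HPD. There, a singular value $\omega$ of $\bar M$ corresponds to the classifier singular value $\omega/(C+\omega^2)$, and the formulas above give
$$\text{(PF):}\ \ \frac{d\omega}{dt}=\frac{\omega}{N(C+\omega^2)^2},\qquad\qquad\text{(WF):}\ \ \frac{d\omega}{dt}=\frac{\omega}{n(C+\omega^2)} .$$
HPD solve the first equation. The projection formula in their Appendix D is oblique and leads to the second. We treat both readings of their flow.

Set $\rho=\lambda$ for (GF), and $\rho=1+\lambda$ for (PF) and (WF). The remaining constants fall into three cases.

| Case | Flow | $Y_0$ | $r=\operatorname{rank}Y_0$ | $b_0$ | $\rho'$ | $p$ |
|---|---|---|---|---|---|---|
| (a) | (GF) or (PF), $\lambda_b>0$ | $Y$ | $C$ | $0$ | $\lambda_b$ | $1/4$ |
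| (b) | (GF) or (PF), $\lambda_b=0$ | $\bar Y$ | $C-1$ | $\pi$ | $0$ | $1/4$ |
| (c) | (WF) | $\bar Y$ | $C-1$ | $\pi/(1+\lambda_b)$ | $1+\lambda_b$ | $1/2$ |

Let $\mathcal L_0=\lambda_b|\pi|^2/(2+2\lambda_b)$ in case (c), and $\mathcal L_0=0$ otherwise. Let the columns of $\mathsf O\in\mathbb R^{n\times m}$ be an orthonormal basis of $\mathbb R^n$ for (GF), of the row space of $Y$ for (PF), and of the row space of $\bar Y$ for (WF). Define
$$\tau=\kappa t,\quad A=\frac{H\mathsf O}{\sqrt n},\quad B=\frac{W^\top}{\sqrt{\kappa n}},\quad z=\frac{b-b_0}{\sqrt{\kappa n}},\quad u=\frac{\mathsf O^\top\mathbf 1_n}{\sqrt n},\quad T=\frac{\mathsf O^\top Y_0^\top}{n\sqrt\kappa}.$$
A dot denotes $d/d\tau$.

**Proposition 1 (Normal Form; Proof in Appendix A).** *Let $F=T-A^\top B-uz^\top$ and $\ell=\frac12(|F|^2+\rho|B|^2+\rho'|z|^2)$. Then $\mathcal L=\mathcal L_0+\kappa n\,\ell$, and*
$$\dot B=AF-\rho B,\qquad \dot z=F^\top u-\rho'z,\qquad \dot A=\begin{cases}BF^\top&\text{in (a), (b)},\\ BT^\top&\text{in (c)}.\end{cases}\tag{2}$$
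*The vector $u$ is a unit vector in $\operatorname{range}T$ in (a), and a unit vector orthogonal to $\operatorname{range}T$ in (b). In (c), $u=0$ and $m=r$.*

Thus whitening adds one unit of weight decay to the classifier. In (a) and (b), system (2) is the gradient flow of $\ell$.

Choose $\mathsf O$ so that the first $r$ coordinates of $\mathbb R^m$ span $\operatorname{range}T$, and split $A=[A_1,A_\perp]$, $F=[F_1;F_\perp]$, $T=[T_1;0]$ accordingly. Put
$$G=A_1^\top A_1,\qquad S=(T_1T_1^\top)^{1/2}\succ0 .$$

## 3 Asymptotic analysis off the central path

"Almost every" refers to Lebesgue measure on $(A,B,z)$. Equivalently, it refers to $(W,b,H)$ for (GF), to $(W,b,M)$ for (PF), and to $(W,b,M)$ with $M\pi=0$ for (WF).

**Theorem 1 (NC Under Joint Training; Proof in Appendix E).** *Consider (GF) with $\lambda>0$, or (PF) or (WF) with $\lambda\ge0$. Let $\lambda_b\ge0$, $\kappa>0$, and the class sizes be arbitrary, and let $P\ge r$. From every initialization, the solution exists for all $t\ge0$ and $\mathcal L^\perp_{\rm LS}\to0$. From almost every initialization, the following hold as $t\to\infty$.*

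1. *The class-means satisfy*
$$(M_tY_0)^\top(M_tY_0)=\begin{cases}2\sqrt{\rho t}\,(Y_0^\top Y_0)^{1/2}+O(1)&\text{for (GF), (PF)},\\[2pt] \dfrac{2t}n\,Y_0^\top Y_0+O(\log t)&\text{for (WF)}.\end{cases}$$
2. *The limit $H_\infty=\lim t^{-p}M_tY_0$ exists, and*
$$H_t=t^pH_\infty+O(1),\qquad W_t=t^{-p}\,Y_0H_\infty^\dagger+O(t^{-2p}),\qquad b_t\to b_0 .$$
3. *The two components of the loss satisfy*
$$\mathcal L^\perp_{\rm LS}=O(t^{-2}),\qquad t^{2p}(\mathcal L_{\rm LS}-\mathcal L_0)\to\tfrac\rho2|Y_0H_\infty^\dagger|^2>0 .$$

*In particular, (NC1)–(NC4) hold for balanced classes. The implied constants may depend on the trajectory.*

We compare this with the three assumptions of HPD.

**(A1) Central path.** It is not assumed. By part 3, $\mathcal L_{\rm LS}^\perp/(\mathcal L_{\rm LS}-\mathcal L_0)$ is $O(t^{-3/2})$ for (GF) and (PF), and $O(t^{-1})$ for (WF), however small $\kappa$ is.

**(A2) Zero global mean.** It is not assumed for (GF) or (PF). In (WF), centering is part of the algorithm.

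**(A3) Renormalization.** It is absent from (GF). One cannot drop renormalization and weight decay together: for $\lambda=\lambda_b=0$ and $P\ge C\ge3$, (NC2) fails under (GF) on an open set of initializations (Appendix E).

The next three subsections give the steps of the proof, all under the hypotheses of Theorem 1.

### 3.1 Attraction to the central path

Without weight decay, gradient flow conserves $AA^\top-BB^\top$. Under (2), each eigenvalue of this matrix is nondecreasing, even in case (c). This yields a dichotomy.

**Proposition 2 (Attraction and Growth Rank; Proof in Appendix B).** *Every solution of (2) is global and satisfies $B\to0$, $\dot A\to0$, and $\mathcal L_{\rm LS}^\perp\to0$. The block $A_\perp$ is bounded. For some $k\le r$, the $k$ largest singular values of $A$ tend to infinity and the others stay bounded.*

We call $k$ the *growth rank*.

### 3.2 Saddles at infinity

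A trajectory with $0<k<r$ separates the classes in some directions and stalls in the others. It is unbounded, so the stable manifold theorem at a critical point does not apply. We construct an expanding cone along the trajectory itself.

**Proposition 3 (Full Growth Rank Is Generic; Proof in Appendix C).** *The initializations with $k<r$ have measure zero.*

The central path also has measure zero, so we check separately that the initializations of HPD are covered.

**Proposition 4 (Explicit Initializations; Proof in Appendix C).** *Each of the following implies $k=r$, and hence all conclusions of Theorem 1.*

1. *The flow is (GF) or (PF), and at some time $\mathcal L<\frac\theta2\min_c\pi_c$. Here $\theta=\lambda_b/(1+\lambda_b)$ in (a) and $\theta=1$ in (b).*
2. *The flow is (PF) or (WF), the classes are balanced, and $\lambda_b=0$. The initial point lies on the central path, with $\mu_G=0$ and $\operatorname{rank}\bar M=C-1$.*

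### 3.3 Dynamics of the class-means

**Proposition 5 (Growth Law; Proof in Appendix D).** *Suppose $k=r$. Then*
$$G=2\sqrt{\rho\tau}\,S+O(1)\ \text{ in (a), (b)},\qquad G=2\tau S^2+O(\log\tau)\ \text{ in (c)}.$$
*For some $A_\infty$ of rank $r$,*
$$A_1=\tau^pA_\infty+O(1),\qquad B=\tau^{-p}(A_\infty^\dagger)^\top T_1+O(\tau^{-2p}).$$
*Moreover $z\to0$, $\ \ell=\frac\rho2|B|^2+O(\tau^{-4p})$, and $\mathcal L_{\rm LS}^\perp=O(\tau^{-2})$.*

**Corollary 1 (Neural Collapse with Rates; Proof in Appendix E).** *Suppose $k=r$. For all class sizes, $\Sigma_B^\dagger\Sigma_W=O(t^{-2p})$. Furthermore,*
$$\bar M^\top\bar M=\begin{cases}\sqrt{4\rho t/N}\;\Phi+O(1)&\text{for (GF), (PF) with balanced classes},\\ (2t/n)\,\Phi+O(\log t)&\text{for (WF) with any class sizes}.\end{cases}$$
*In both situations (NC3) holds with error $O(t^{-p})$. In cases (b) and (c) it also holds with $W^\top$ in place of $W^\top\Phi$.*

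*If the classes are balanced, or the flow is (WF) with $\lambda_b=0$, then (NC4) holds at the scale of the features: for every $x$ outside finitely many hyperplanes, the two rules give $h=t^px$ the same label for all large $t$.*

For (PF) with $\lambda=0$, this recovers the law $\omega_j\sim(4t/N)^{1/4}$ of HPD without (A1) or (A2). Ordinary gradient flow obeys the same law with $t$ replaced by $\lambda t$.

Class imbalance separates the flows. In case (a), for example, the means become orthogonal with $|\mu_c|^2\sim2\sqrt{\rho t/n_c}$. Under (WF) they still form a regular simplex.

## 4 Related Works

Apart from HPD, the closest work is Tirer et al. (2023). They remove (A2) and (A3) and allow weight decay on the classifier alone, but they keep (A1). They prove monotone decrease of an (NC1) metric, at an exponential rate when the features are also penalized. Their flow theorem does not give (NC2)–(NC4).

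Joint MSE dynamics without regularization were studied by Mixon et al. (2020), on an invariant subspace, and by Seleznova et al. (2023), under a block-structured kernel, zero global mean, and a vanishing or aligned invariant. Theorem 1 imposes no such relation on the initialization.

When both the classifier and the features are penalized, finite minimizers exist. They exhibit collapse (Tirer & Bruna, 2022) and the landscape is benign (Zhou et al., 2022), so strict-saddle theory (Lee et al., 2016) applies. Imbalanced minimizers, whose geometry is determined by the singular values of a label matrix, were found by Dang et al. (2023) and, for cross-entropy, by Thrampoulidis et al. (2022). Our limits for (GF) and (PF) are of that type, although our flows have no minimizer to converge to. Ji et al. (2022) and Garrod et al. (2025) study diverging cross-entropy flows. They obtain, respectively, KKT points of a margin problem and NC from Hadamard initializations.

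Two of our tools are borrowed. The balancedness matrix $AA^\top-BB^\top$ comes from the theory of linear networks (Arora et al., 2018; Du et al., 2018). Cones defined by increasing quadratic forms are classical in hyperbolic dynamics (Lewowicz, 1980).

## 5 Conclusion

Joint training under MSE loss approaches the central path. For balanced classes it reaches Neural Collapse from almost every initialization, given either classifier weight decay or renormalization. Our results concern continuous time and unconstrained features. They are asymptotic: off the central path we do not obtain a finite-time closed form like that of HPD.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- H. Dang, T. Tran, S. Osher, H. Tran-The, N. Ho, T. Nguyen. Neural collapse in deep linear networks: from balanced to imbalanced data. ICML, 2023.
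- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- C. Garrod, J. Keating, C. Thrampoulidis. Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006, 2025.
- X.Y. Han, V. Papyan, D. Donoho. Neural collapse under MSE loss: proximity to and dynamics on the central path. ICLR, 2022.
- W. Ji, Y. Lu, Y. Zhang, Z. Deng, W. Su. An unconstrained layer-peeled perspective on neural collapse. ICLR, 2022.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.
- J. Lewowicz. Lyapunov functions and topological stability. J. Differential Equations 38, 1980.
- D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
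- V. Papyan, X.Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS 117, 2020.
- M. Seleznova, D. Weitzner, R. Giryes, G. Kutyniok, H.-H. Chou. Neural (tangent kernel) collapse. NeurIPS, 2023.
- C. Thrampoulidis, G. Kini, V. Vakilian, T. Behnia. Imbalance trouble: revisiting neural-collapse geometry. NeurIPS, 2022.
- T. Tirer, J. Bruna. Extended unconstrained features model for exploring deep neural collapse. ICML, 2022.
- T. Tirer, H. Huang, J. Niles-Weed. Perturbation analysis of neural collapse. ICML, 2023.
- J. Zhou, X. Li, T. Ding, C. You, Q. Qu, Z. Zhu. On the optimization landscape of neural collapse under MSE loss: global optimality with unconstrained features. ICML, 2022.

# Appendix

Throughout, $K$ and $\nu$ are positive constants that may depend on the trajectory and may change between occurrences. Asymptotic inequalities are asserted for all large $\tau$.

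## A Proof of Proposition 1

If $\Sigma_W=I$, then $ZY^\top=0$ gives
$$\tfrac1n|WH+b\mathbf 1_n^\top-Y|^2=\tfrac1n|WMY+b\mathbf 1_n^\top-Y|^2+|W|^2 .$$
If also $\mu_G=0$, the first term on the right equals $\frac1n|WMY-\bar Y|^2+|b-\pi|^2$. In case (c), completing the square gives $|b-\pi|^2+\lambda_b|b|^2=\rho'|b-b_0|^2+2\mathcal L_0$.

In each case the rows of the remaining residual lie in the range of $\mathsf O$, and
$$n\sqrt\kappa\,F^\top=\big(Y_0-WH-(b-b_0)\mathbf 1_n^\top\big)\mathsf O .$$
This proves $\mathcal L=\mathcal L_0+\kappa n\ell$. The scalings then give $\dot B=-\nabla_B\ell$ and $\dot z=-\nabla_z\ell$. Multiplying each formula for $dH/dt$ on the right by $\mathsf O/(\kappa\sqrt n)$ gives $\dot A$. The statements about $u$ follow from $\mathbf 1_n=Y^\top\mathbf 1_C$ and $\bar Y\mathbf 1_n=0$. ∎

## B Proof of Proposition 2

Define the extended matrices
$$\tilde A=[A;u^\top],\qquad\tilde B=[B;z^\top],\qquad\Gamma=\operatorname{diag}(\rho I_P,\rho')+\tilde A\tilde A^\top,\qquad V=\dot{\tilde B}=\tilde AT-\Gamma\tilde B .$$
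The proposition follows from the next three lemmas.

**Lemma 1 (A Priori Bounds).** *Solutions are global. The quantities $B,z,F,\dot A,A_\perp$ are bounded, and $\Gamma\succeq\nu I$.*

*Proof.* In (a) and (b), $\ell$ is nonincreasing. This bounds $F$, $B$, $\dot A$, and in (a) also $z$. We have $\frac12\frac d{d\tau}|A_\perp|^2=\langle A_\perp^\top B,F_\perp\rangle$, which in (a) equals $-|F_\perp|^2$. In (b), adding $\frac12\frac d{d\tau}|z|^2=\langle uz^\top,F\rangle$ gives
$$\tfrac12\tfrac d{d\tau}\big(|A_\perp|^2+|z|^2\big)=-|F_\perp|^2 .$$

In (c), $A_\perp$ is empty and $z$ decays exponentially. Also
$$\tfrac12\tfrac d{d\tau}|B|^2=\langle A^\top B,T-A^\top B\rangle-\rho|B|^2\le\tfrac14|T|^2-\rho|B|^2,$$
so $B$ and $\dot A$ are bounded. Then $\dot F=-(\rho I+A^\top A)F+\rho T-\dot A^\top B$ shows that $F$ is bounded.

In all cases $A$ grows at most linearly, so solutions are global. The bound on $\Gamma$ is immediate if $\rho'>0$. In (b), $|Au|\le|A_\perp|\le K$, so the quadratic form of $\Gamma$ at $(v,s)$ is at least
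$$\rho|v|^2+(\langle Au,v\rangle+s)^2\ge\nu(|v|^2+s^2).\qquad∎$$

**Lemma 2 (Monotone Spectrum).** *The growth rank $k\le r$ exists, $B\to0$, and $\dot A\to0$.*

*Proof.* Let $\Delta=AA^\top-BB^\top$. In (a) and (b), $\dot\Delta=2\rho BB^\top$. In (c), $\dot A=BF^\top+BB^\top A$, so
$$\dot\Delta=2\rho BB^\top+BB^\top AA^\top+AA^\top BB^\top .$$
Suppose $\Delta v=dv$ and $|v|=1$. Then $d\ge-|B^\top v|^2$ and $|BB^\top v|\ge|B^\top v|^2$, so
$$v^\top BB^\top AA^\top v=d\,|B^\top v|^2+|BB^\top v|^2\ge0 .$$

Solutions of the polynomial system (2) are real-analytic. Rellich's theorem states that a real-analytic family of symmetric matrices on an interval has real-analytic eigenvalues $d_j$ and orthonormal eigenvectors $v_j$ (Kato, 1966, Section II.6). In all cases, therefore,
$$\dot d_j=v_j^\top\dot\Delta v_j\ge2\rho|B^\top v_j|^2. \tag{3}$$
Each $d_j$ is thus bounded or tends to infinity. Since $B$ is bounded, Weyl's inequality transfers this dichotomy to the singular values of $A$. Since $A_\perp$ is bounded, it holds for $A_1$ with the same $k$. Hence $k\le r$.

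Fix $a$ with $aI+\Delta\succeq I$ at all times. By (3),
$$\tfrac d{d\tau}\textstyle\sum_j(a+d_j)^{-1}\le-2\rho\,|(aI+\Delta)^{-1}B|^2,$$
so $(aI+\Delta)^{-1}B$ is square integrable.

Let $\Xi=(I+AA^\top)^{-1}$. The matrices $\Xi$, $\Xi A$, and $\Xi(aI+\Delta)$ are bounded, and $|\dot\Xi|\le K|\dot A|$. So $\Xi B$ is square integrable, and its derivative $\dot\Xi B+\Xi AF-\rho\Xi B$ is bounded. It follows that $\Xi B\to0$.

If $v$ is a unit eigenvector of $AA^\top$ with eigenvalue $\sigma^2$, then
$$|B^\top v|\le\min\big\{(1+\sigma^2)|\Xi B|,\ |A^\top B|/\sigma\big\}.$$
The matrix $A^\top B=T-F-uz^\top$ is bounded, so the right side tends to zero uniformly in $\sigma$. Hence $B\to0$, and $|\dot A|\le K|B|\to0$. ∎

For fixed $A$, the minimizer of $\ell$ is $\tilde B_*=\Gamma^{-1}\tilde AT$. Its residual and loss are
$$F_*=RT,\qquad\ell_*=\tfrac12\langle T,RT\rangle,\qquad\text{where } R=I-\tilde A^\top\Gamma^{-1}\tilde A .$$
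We have $0\preceq R\preceq I$ and $\mathcal L^\perp_{\rm LS}=\kappa n(\ell-\ell_*)$.

**Lemma 3 (Tracking).** *We have $\ell-\ell_*\le K|V|^2$, $\ |F-F_*|\le K|V|$, $\ |\dot R|\le K|\dot A|$, and*
$$\tfrac d{d\tau}|V|^2\le-\nu|V|^2+K|\dot A|^2\ell . \tag{4}$$
*Consequently $V\to0$ and $\mathcal L^\perp_{\rm LS}\to0$.*

*Proof.* Since $\Gamma\succeq\nu I$ and $\Gamma\succeq\tilde A\tilde A^\top$, the matrix $\Gamma^{-1}\tilde A$ is bounded. The first two bounds follow from $\ell-\ell_*=\frac12\langle V,\Gamma^{-1}V\rangle$ and $F-F_*=\tilde A^\top\Gamma^{-1}V$. The third follows by differentiating $R$.

Next, $\dot V=-\Gamma V+\dot{\tilde A}F-\tilde A\dot A^\top B$, so
$$\tfrac12\tfrac d{d\tau}|V|^2\le-\tfrac\nu2|V|^2-\tfrac12|\tilde A^\top V|^2+|V||\dot A||F|+|\tilde A^\top V||\dot A||B| .$$
Young's inequality gives (4). Its forcing term tends to zero by Lemmas 1 and 2. ∎

## C Proofs of Propositions 3 and 4

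### C.1 A spectral gap

Fix a *reference trajectory* with $k<r$.

**Lemma 4 (Stalled Directions).** *For large $\tau$ there are a nonzero orthogonal projector $Q(\tau)$ on $\mathbb R^P$ and a matrix $0\preceq D(\tau)\preceq I$ on $\mathbb R^m$ such that:*

1. *$\dot Q\to0$, $QA$ is bounded, and $|(I-Q)\beta|\le o(1)|A^\top\beta|$ for all matrices $\beta$;*
2. *$\dot D\to0$, $\|D\|\ge\nu$, and $D\preceq KF_*F_*^\top+o(1)I$;*
3. *$DF-F_*\to0$ in (a) and (b), and $DT=F_*$ in (c).*

*Proof.* We use the following consequence of the contour integral formula. If a bounded symmetric matrix has derivative tending to zero, then so does its spectral projector onto a uniformly separated part of its spectrum.

Let $Q$ project onto the orthogonal complement of the top $k$ left singular vectors of $A$. It is nonzero because $k<r\le P$, and it is a spectral projector of $\Xi$ of the kind just described. This proves part 1.

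Minimizing a quadratic function gives
$$\langle x,Rx\rangle=\min_{v,s}\big\{|x-A^\top v-su|^2+\rho|v|^2+\rho's^2\big\}.$$
Split $\operatorname{range}T=E\oplus E'$ orthogonally, where $E$ is spanned by the top $k$ right singular vectors of $A_1$.

- A unit vector $x\in E$ equals $[A_1^\top v;0]$ with $|v|\le1/\sigma_k(A_1)$. Hence $|Rx|^2\le\langle x,Rx\rangle\le|A_\perp^\top v|^2+\rho|v|^2\to0$.
- A unit vector $x\in E'$ has $|Ax|\le K$, so $|x-A^\top v-su|\ge1-K|v|-|s\langle u,x\rangle|$. Also $\langle u,x\rangle=0$ when $\rho'=0$. Hence $|Rx|\ge\langle x,Rx\rangle\ge\nu$.

The restriction of $R$ to $\operatorname{range}T$ therefore has $r-k$ singular values bounded below, and its other singular values tend to zero. The same is true of $F_*=RT$.

In (a) and (b), let $D$ project onto the top $r-k$ eigenvectors of $F_*F_*^\top$. Parts 2 and 3 follow from this gap and Lemma 3.

In (c), let $D=R$. Here $\operatorname{range}T=\mathbb R^m$, so the gap gives $R\preceq KR^2+o(1)I$. Also $R^2\preceq KRTT^\top R=KF_*F_*^\top$, and $\dot R\to0$ by Lemma 3. ∎

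### C.2 An expanding cone

Let $(\hat A,\hat B,\hat z)$ be a second solution, with residual $\hat F$. Put
$$\alpha=\hat A-A,\qquad\beta=\hat B-B,\qquad\zeta=\hat z-z,\qquad y=Q\alpha F_* .$$
For $\varepsilon,\delta\in(0,1]$, define a quadratic form in $(\alpha,\beta,\zeta)$ by
$$q=\langle Q\alpha D,\alpha\rangle-|\beta|^2-|\zeta|^2+\varepsilon\langle y,\beta\rangle-\delta|\alpha|^2 .$$

**Lemma 5 (Cone Exclusion).** *There are $\varepsilon>0$ and $0<\delta<\liminf\|D\|$ such that the following holds for every small $\eta>0$ and every $\tau_0$ large enough in terms of $\eta$. No solution with $|\hat B|+|\dot{\hat A}|\le\eta$ on $[\tau_0,\infty)$ satisfies both $q>0$ and $|\alpha|<\frac12$ at $\tau_0$.*

*Proof.* Let $\eta\le1$. Take $\tau_0$ so large that $|B|+|\dot A|$, $|F-F_*|$, $|\dot F_*|$, and all vanishing quantities in Lemma 4 are at most $\eta$ on $[\tau_0,\infty)$. All constants below depend only on the reference trajectory.

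Set
$$\varphi=\hat F-F=-\hat A^\top\beta-\alpha^\top B-u\zeta^\top,\qquad e^2=|\beta|^2+|\zeta|^2+|\varphi|^2 .$$
Subtracting the two copies of (2) gives the exact equations
$$\dot\beta=\alpha F+\hat A\varphi-\rho\beta,\qquad\dot\zeta=\varphi^\top u-\rho'\zeta,\qquad\dot\alpha=\begin{cases}\beta F^\top+\hat B\varphi^\top&\text{in (a), (b)},\\ \beta T^\top&\text{in (c)}.\end{cases}$$
We work at times when $|\alpha|\le1$. Write $\mathcal E$ for any term of absolute value at most $K\eta(|\alpha|^2+e^2)$.

*The feature terms.* We have $|\dot\alpha|\le Ke$, and Lemma 4 gives $|\dot\alpha D-\beta F_*^\top|\le K\eta e$. Thus
$$\tfrac d{d\tau}\langle Q\alpha D,\alpha\rangle=2\langle\beta,y\rangle+\mathcal E,\qquad\tfrac d{d\tau}|\alpha|^2\le K|\alpha|e. \tag{5}$$

*The classifier terms.* The formula for $\varphi$ gives
$$\tfrac12\tfrac d{d\tau}(|\beta|^2+|\zeta|^2)=\langle\beta,\alpha F\rangle-\langle\alpha^\top B,\varphi\rangle-\big(|\varphi|^2+\rho|\beta|^2+\rho'|\zeta|^2\big).$$
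It also gives $|A^\top\beta|\le K(e+|\alpha|)$. Hence $|(I-Q)\beta|\le K\eta(e+|\alpha|)$, and so $\langle\beta,\alpha F\rangle=\langle\beta,y\rangle+\mathcal E$.

The last bracket is at least $\nu e^2+\mathcal E$. This is clear if $\rho'>0$. In (b) it follows from $\zeta=-\varphi^\top u-\beta^\top\hat Au-B^\top\alpha u$ and $|\hat Au|\le K$. Therefore
$$\tfrac d{d\tau}(|\beta|^2+|\zeta|^2)\le2\langle\beta,y\rangle-\nu e^2+\mathcal E. \tag{6}$$

*The cross term.* We have $|\dot y|\le Ke+K\eta|\alpha|$, $\ y=Qy$, and $|Q\hat A|\le K$. Hence
$$\tfrac d{d\tau}\langle y,\beta\rangle\ge|y|^2-K|y|e-Ke^2+\mathcal E\ge\tfrac12|y|^2-Ke^2+\mathcal E. \tag{7}$$

*Choice of constants.* The terms $2\langle\beta,y\rangle$ from (5) and (6) cancel in $\dot q$. Fix $\varepsilon$ small enough that (6) absorbs the term $\varepsilon Ke^2$ from (7). Applying Young's inequality to $K\delta|\alpha|e$, and using part 2 of Lemma 4, we obtain
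$$\dot q\ge\nu_1(e^2+|y|^2)-K_1\delta^2|\alpha|^2+\mathcal E,\qquad q\le K_2(e^2+|y|^2)-\delta|\alpha|^2+\mathcal E .$$
The constants are independent of $\delta$ and $\eta$. Put $\gamma=\nu_1/(2K_2)$, and fix $\delta\le\gamma/(2K_1)$ below $\liminf\|D\|$. For all small $\eta$ the errors are absorbed, leaving
$$\dot q\ge\gamma q+\tfrac14\gamma\delta|\alpha|^2 . \tag{8}$$
Since $\varepsilon\langle y,\beta\rangle-|\beta|^2\le|y|^2/4$, we also have $q\le K_3|\alpha|^2$.

*The contradiction.* Suppose $q>0$ and $|\alpha|<\frac12$ at $\tau_0$. By (8), $q$ grows exponentially while $|\alpha|\le1$. So $|\alpha|$ reaches $1$ at a first time $\tau_1$.

Both trajectories move slowly: $|\dot\alpha|\le2\eta$. Thus $\tau_1-\tau_0\ge1/(4\eta)$, and $|\alpha|\ge\frac12$ during the last $1/(4\eta)$ units of time. Integrating (8) over that interval gives
$$K_3\ge q(\tau_1)\ge\frac{\gamma\delta}{64\eta},$$
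which is false for small $\eta$. ∎

### C.3 Proof of Proposition 3

For positive integers $j,l$, let $\mathcal K_{j,l}$ be the closed set of initial points whose solutions satisfy $|B|+|\dot A|\le1/l$ on $[j,\infty)$.

Let $\xi$ be an initial point with $k<r$. Apply Lemma 5 to its trajectory, with $\eta=1/l$ small and $\tau_0=j$ large. By Lemma 2 we may assume $\xi\in\mathcal K_{j,l}$.

The open cone $\{q>0\}$ at time $j$ is nonempty. Indeed, take $\beta=0$, $\zeta=0$, and $\alpha=vw^\top$, where $v$ is a unit vector with $Qv=v$ and $w$ is a top unit eigenvector of $D$. Then $q=\|D\|-\delta>0$.

The time-$j$ flow map is a diffeomorphism onto its image. By Lemma 5, the image of $\mathcal K_{j,l}$ locally misses an open cone with vertex at the image of $\xi$. So $\xi$ is not a density point of $\mathcal K_{j,l}$.

By Lebesgue's density theorem, almost every point of $\mathcal K_{j,l}$ is a density point of it. Hence all such $\xi$ lie in a countable union of null sets. ∎

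### C.4 Proof of Proposition 4

*Part 1.* Suppose $k<r$, and take a unit vector $x\in E'$ as in Lemma 4. Then $B^\top Ax\to0$, so
$$2\ell\ge|T^\top x-\langle u,x\rangle z|^2+\rho'|z|^2-o(1)\ge\theta\,\sigma_r(T)^2-o(1).$$
The last step minimizes over $z$ in (a), and uses $\langle u,x\rangle=0$ in (b).

The number $\kappa n\,\sigma_r(T)^2$ is the smallest nonzero eigenvalue of $\operatorname{diag}(\pi)$ in (a), and of $\operatorname{diag}(\pi)-\pi\pi^\top$ in (b). By interlacing it is at least $\min_c\pi_c$. Since $\mathcal L$ is nonincreasing, $\mathcal L\ge\frac\theta2\min_c\pi_c$ at all times, contrary to the hypothesis.

*Part 2.* Here $S=sI$ for some $s>0$, and the conditions $Au=0$, $z=0$ are preserved. Let $A_1=\sum_ja_jv_jx_j^\top$ be the initial singular value decomposition, with all $a_j>0$. On the central path,
$$B=s^{-1}\sum_jw_jv_jx_j^\top T_1,\qquad w_j=\frac{sa_j}{\rho+a_j^2}>0 .$$
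System (2) preserves this form of $A_1$ and $B$, with the vectors fixed and
$$\dot w_j=a_j(s-a_jw_j)-\rho w_j,\qquad\dot a_j=\begin{cases}w_j(s-a_jw_j)&\text{for (PF)},\\ sw_j&\text{for (WF)}.\end{cases}$$
The open positive quadrant is invariant, $a_j^2-w_j^2$ is nondecreasing, and $w_j\to0$ by Lemma 2. So $a_j$ has a limit in $[0,\infty]$.

If that limit were finite, $a_j$ would eventually increase, so the limit would be positive. Then $\dot w_j$ would have a positive limit, contradicting $w_j\to0$. Thus every $a_j\to\infty$. ∎

## D Proof of Proposition 5

We use the following comparison, obtained by differentiating $x/f$:
$$x\ge0,\quad f>0,\quad\dot x\le-\nu x+f,\quad\dot f/f\to0\quad\Longrightarrow\quad x=O(f). \tag{9}$$

Let $\sigma=\sigma_r(A_1)$, which tends to infinity. Evaluating $\ell$ at the classifier $A_1G^{-1}T_1$ with $z=0$ gives $\ell_*\le K\sigma^{-2}$. By Lemma 3, $\ell\to0$. Hence $F\to0$, and in (a) also $z\to0$. In all cases, therefore,
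$$A_1^\top B\to T_1. \tag{10}$$

### D.1 Cases (a) and (b)

**Step 1: orders of growth.** We have $\ell_*>0$, since $\ell=0$ would force $T=0$. Differentiating the minimum gives $\dot\ell_*=-\langle F_*,\dot A^\top B_*\rangle$, where $B_*$ is the upper block of $\tilde B_*$. So $|\dot\ell_*|\le K|\dot A|\ell_*$.

By Lemma 3 and $\dot A\to0$, eventually $\frac d{d\tau}|V|^2\le-\nu|V|^2+\ell_*$. By (9), $|V|^2=O(\ell_*)$. Also, (10) gives $\sigma\|B\|\ge\nu$. Therefore
$$\ell\le K\ell_*\le K\sigma^{-2}\le K|B|^2 .$$

System (2) gives the identity
$$\rho BB^\top B=\dot A\,A^\top B-B\dot B^\top B .$$
Since $A^\top B$ and $B$ are bounded, $|B|^3\le K(|\dot A|+|\dot B|)$. Put $g=|\dot A|^2+|V|^2=-\dot\ell$. Then $-\dot\ell\ge\nu\ell^3$, so $\ell=O(\tau^{-1/2})$.

It follows that $|B|=O(\tau^{-1/4})$ and $\sigma\ge\nu\tau^{1/4}$. Integrating $\operatorname{tr}\dot\Delta=2\rho|B|^2$ gives $|A|=O(\tau^{1/4})$. Thus
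$$\nu\sqrt\tau\,I\preceq G\preceq K\sqrt\tau\,I. \tag{11}$$

**Step 2: velocities and residual.** By (10), $A_1^\top\dot A=(T_1+o(1))F^\top$. In (a), $T_1$ is invertible. In (b), its kernel is spanned by $\mathbf 1_C$. There $\frac d{d\tau}\tilde B\mathbf 1_C=-\Gamma\tilde B\mathbf 1_C$, so $F\mathbf 1_C=-\tilde A^\top\tilde B\mathbf 1_C$ decays exponentially. In both cases,
$$|F|\le K\tau^{1/4}|\dot A|+Ke^{-\nu\tau}. \tag{12}$$
Since $\int_\tau^\infty g=\ell(\tau)=O(\tau^{-1/2})$, this yields $\int_\tau^{2\tau}|F|^2\le K$.

Along a gradient flow, $-\dot g/2$ is the Hessian of $\ell$ evaluated on the velocity. Hence
$$-\tfrac12\dot g=|\dot F|^2-2\langle F,\dot A^\top\dot B\rangle+\rho|\dot B|^2+\rho'|\dot z|^2\ge-|F|^2g/\rho .$$
By Grönwall's inequality, $g(2\tau)\le Kg(\tau')$ for every $\tau'\in[\tau,2\tau]$. Averaging over $\tau'$ gives $g(2\tau)\le K\ell(\tau)/\tau=O(\tau^{-3/2})$. Now (12), (4), and (9) give
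$$|F|=O(\tau^{-1/2}),\qquad|V|=O(\tau^{-1}).$$
In (a), $z=(F^\top u-\dot z)/\rho'=O(\tau^{-1/2})$. In (b), $z=-F^\top u-B^\top Au\to0$. In both cases,
$$A_1^\top B=T_1+O(\tau^{-1/2}). \tag{13}$$

**Step 3: the within-class block.** Let $A_w$ and $F_w=-A_w^\top B$ be the blocks of $A$ and $F$ along the orthogonal complement of $\operatorname{range}T+\operatorname{span}u$. They may be empty. In (b), the direction $u$ contributes $Auu^\top F=Au\dot z^\top=O(\tau^{-1})$ to $AF$. So in both cases,
$$\rho B=A_1F_1+A_wF_w+O(\tau^{-1}). \tag{14}$$
Multiplying by $A_1^\top$ and using (13) gives
$$GF_1=\rho T_1-A_1^\top A_wF_w+O(\tau^{-1/2}). \tag{15}$$
The middle term is $O(\tau^{-1/4})$, so $GF_1\to\rho T_1$. Hence $F_1$ has a right inverse of norm $O(\sqrt\tau)$.

Multiplying (14) by $A_w^\top$ gives $A_w^\top A_1F_1=O(\tau^{-1/2})$. Therefore $A_w^\top A_1=O(1)$. Substituting this into (15), and then into (14), yields
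$$F_1=\rho G^{-1}T_1+O(\tau^{-1}),\qquad B=A_1G^{-1}T_1+O(\tau^{-1/2}). \tag{16}$$

**Step 4: the Gram matrix.** From $\dot A_1=BF_1^\top$, (13), and (16),
$$\dot G=\rho\,(S^2G^{-1}+G^{-1}S^2)+O(\tau^{-1}).$$
The matrix $G_0=2\sqrt{\rho\tau}\,S$ solves this equation without the error term. Put $J=G-G_0$. Using $G^{-1}-G_0^{-1}=-G^{-1}JG_0^{-1}$, we find
$$\dot J=-\tfrac12\sqrt{\rho/\tau}\,\big(G^{-1}JS+SJG^{-1}\big)+O(\tau^{-1}).$$
By (11), $\langle J,G^{-1}JS\rangle=|G^{-1/2}JS^{1/2}|^2\ge\nu\tau^{-1/2}|J|^2$. Hence
$$\tfrac d{d\tau}|J|^2\le\tau^{-1}\big(-\nu|J|^2+K|J|\big),$$
and $J$ is bounded.

Consequently $\rho G^{-1}S^2G^{-1}=\frac1{4\tau}I+O(\tau^{-3/2})$. By (16),
$$\dot A_1=\frac{A_1}{4\tau}+O(\tau^{-1}).$$

### D.2 Case (c)

Here $A=A_1$, $T=T_1$, and
$$\dot G=2S^2-TF^\top-FT^\top. \tag{17}$$
Since $F\to0$, we have $G/\tau\to2S^2$, and so $\ell_*=O(\tau^{-1})$.

Insert $|\dot A|^2\le K\ell$ and $\ell\le K\tau^{-1}+K|V|^2$ into (4). Because $V\to0$, we get $\frac d{d\tau}|V|^2\le-\nu|V|^2+K\tau^{-2}$. By (9), $|V|=O(\tau^{-1})$. Thus $\ell=O(\tau^{-1})$ and $|B|=O(\tau^{-1/2})$.

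The equation $AF=\rho B+\dot B$ now gives $|F|=O(\tau^{-1})$. Integrating (17) yields $G=2\tau S^2+O(\log\tau)$.

The equation $AF=\rho B+\dot B$ also shows that the component of $B$ orthogonal to $\operatorname{range}A$ is $O(\tau^{-1})$. The other component is $AG^{-1}(T-F)$. Therefore
$$B=AG^{-1}T+O(\tau^{-1}),\qquad\dot A=AG^{-1}S^2+O(\tau^{-1})=\frac A{2\tau}+O(\tau^{-1}).$$

### D.3 Convergence of the rescaled features

In all cases we have shown that $\frac d{d\tau}(\tau^{-p}A_1)=O(\tau^{-1-p})$. Integrating to infinity gives $A_1=\tau^pA_\infty+O(1)$. The formula for $G$ shows that $A_\infty$ has rank $r$.

The expansion of $B$ follows from $B=(A_1^\dagger)^\top T_1+O(\tau^{-2p})$. The expansion of $\ell$ follows from $|F|^2+\rho'|z|^2=O(\tau^{-4p})$. Finally, $\ell-\ell_*\le K|V|^2=O(\tau^{-2})$. ∎

## E Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Proposition 2 gives the assertions for every initialization. By Proposition 3, Proposition 5 applies to almost every initialization.

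Let $\mathsf O_1$ consist of the first $r$ columns of $\mathsf O$. Then
$$MY_0=\sqrt n\,A_1\mathsf O_1^\top,\qquad\mathsf O_1S^2\mathsf O_1^\top=\frac{Y_0^\top Y_0}{\kappa n^2}.$$
The difference $H-MY_0$ is bounded, because $A_\perp$ is bounded and $Z$ is constant in (PF) and (WF). Substituting these identities, $\tau=\kappa t$, and $W=\sqrt{\kappa n}\,B^\top$ into Proposition 5 gives parts 1–3. The claim about NC follows from Corollary 1, proved next. ∎

**Derivation of (NC1) and (NC2).** For both choices of $Y_0$ we have $Y_0Y^\dagger\Phi=\Phi$. Thus $t^{-p}\bar M\to H_\infty Y^\dagger\Phi$. This limit has rank $C-1$, because $H_\infty$ and $Y_0$ have the same kernel. So $\|\Sigma_B^\dagger\|=O(t^{-2p})$, while $\Sigma_W$ is bounded.

For balanced classes, $(Y_0^\top Y_0)^{1/2}=Y_0^\top Y_0/\sqrt N$. Multiplying part 1 of the theorem by $Y^\dagger\Phi$ on the right, and by its transpose on the left, gives the formulas for $\bar M^\top\bar M$.

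**Derivation of (NC3).** In both situations $H_\infty^\top H_\infty=a^2Y_0^\top Y_0$ for some $a>0$. Put $U=a^{-1}H_\infty Y_0^\dagger$. Then $U^\top U=Y_0Y_0^\dagger$, $\ H_\infty=aUY_0$, and $Y_0H_\infty^\dagger=a^{-1}U^\top$. Therefore
$$t^{-p}\bar M=aU\Phi+O(t^{-p}),\qquad t^pW^\top=a^{-1}U+O(t^{-p}).$$
This gives (NC3). If $Y_0=\bar Y$, then $U=U\Phi$, so the classifier needs no centering.

**Derivation of (NC4).** At $h=t^px$, the score of class $c$ converges to $a^{-1}\langle Ue_c,x\rangle+(b_0)_c$. Also $t^{-p}\mu_c\to aUy_c$, where $y_c=e_c$ in (a) and $y_c=e_c-\pi$ otherwise.

Up to a term independent of $c$, the quantity $-|h-\mu_c|^2/(2a^2t^{2p})$ therefore converges to $a^{-1}\langle Ue_c,x\rangle$ in (a), and to $a^{-1}\langle Ue_c,x\rangle+\pi_c$ otherwise. Under the stated hypotheses, the two limiting score vectors differ by a multiple of $\mathbf 1_C$. Ties occur only on finitely many hyperplanes, because the vectors $Ue_c$ are distinct. ∎

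**Failure without weight decay or renormalization.** Consider (GF) with $\lambda=\lambda_b=0$ and $P\ge C\ge3$. Choose $M$ of full column rank such that $M\Phi$ is not a Simplex ETF. The point $(W,b,H)=(M^\dagger,0,MY)$ has zero loss.

Near this point $W$ has full row rank, so $|\nabla_H\mathcal L|^2\ge\nu\mathcal L$. There the speed of the flow is at most $-K\frac d{dt}\sqrt{\mathcal L}$. A trajectory starting close enough thus has length at most $K\sqrt{\mathcal L(0)}$ and stays near the point forever. Along it, (NC2) fails. ∎
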